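# ON THE JOINT SMOOTHING OF LIPSCHITZ COSTS AND CONSTRAINTS WITH CONSTANTS INDEPENDENT OF THE DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that $m$ Lipschitz functions on $\mathbb R^n$ can be smoothed jointly, so that the Jacobian of the smoothed map stays within $\varepsilon$ of a bundle of generalized Jacobians and has a Lipschitz constant independent of $n$. A randomized procedure with memory evaluates such a map exactly along any sequence of points. Its expected number of function and Jacobian evaluations per point depends only on $m$ and $\varepsilon$; auxiliary convex programs are not counted. Hence every deterministic first order algorithm for differentiable constrained optimization can be run unchanged on Lipschitz problems, including those with nondifferentiable equality constraints. The smoothness constant is exponential in $(m/\varepsilon^2)\log(m/\varepsilon)$. We prove that no procedure of this kind can avoid exponential growth in $1/\varepsilon$, even when $m=2$.

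## Introduction

Polak, Mayne and Wardi [P1] sought a systematic way of carrying algorithms for differentiable optimization over to Lipschitz problems. Following [G1], they replaced gradients by bundles of generalized gradients, and they obtained analogs of several descent methods. Equality constraints were the exception. An exact penalty function can be stationary at feasible points which satisfy no multiplier rule, and so the equality constraints in [P1] had to be continuously differentiable. More recently, randomized versions of particular bundle methods have been shown to need a number of evaluations which does not depend on the number $n$ of variables [Z1, D1, G2].

The alternative is to leave the algorithm alone and to smooth the data. Two constructions are in use. The first is convolution [M1, D3]. It is linear, and hence smooths all the Lagrangians of a problem at once, but the Lipschitz constant of the resulting gradients grows like $\sqrt n$. The second is the regularization of Lasry and Lions [L1], whose constants do not depend on $n$. It has two defects.

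First, it cannot be computed efficiently. Kornowski and Shamir [K3] proved that, under mild locality and invariance assumptions, any procedure which estimates the gradient of a fixed smoothing from polynomially many evaluations must incur the factor $\sqrt n$, up to logarithms.

Second, it treats one function at a time, and this creates false Kuhn–Tucker points. Consider

$$\min\{\,|s|+s/2+t \;\mid\; |s|+t=0\,\}.$$

The cost equals $s/2$ on the feasible set, and no nonzero combination of the cost and the constraint is stationary anywhere. For these convex functions the regularization is the Moreau envelope, with parameter $\tau$, say. Both envelopes have gradient $(0,1)$ at $(0,\tau/2)$, which is therefore a Kuhn–Tucker point of the smoothed problem.

In this paper we remove both defects. For $m$ globally Lipschitz functions, Theorem 3.1 gives a smoothing which respects all Lagrangians simultaneously. Neither its smoothness constant nor its evaluation cost depends on $n$ or on the number of points evaluated. As far as we know, even the existence of such a smoothing is new for $m\ge2$. The bound of [K3] does not apply, because the smoothed map depends on the sequence of points at which it is evaluated. Theorem 4.1 shows that, for a cost and a single constraint, a procedure of this kind must have a smoothness constant exponential in $1/\varepsilon$. In Section 5 we deduce a general extension theorem. As an illustration we obtain, under a constraint qualification, an exact penalty method for nondifferentiable equality constraints.

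Three limitations should be noted. We count only evaluations of the data, and assume that certain convex programs are solved exactly. The algorithm being extended must be deterministic. Finally, the constants are far too large for computation: the result says what is possible in general, and does not compete with methods designed for one class of problems.

We use several earlier ideas. Kerger et al. [K1] alter inexact answers on line so that they agree with one convex function, with an error which grows with the number of answers. Our averaging argument is Blackwell's [B2]. The testing of a Jacobian on an $m$-dimensional cube is in the spirit of the mean value estimates in [L2], and the sampling step follows [Z1, D1]. The lower bound combines John's observation that small strain permits only logarithmic changes of rotation [J2] with the hiding of directions used in [K3].

## 1. Preliminary Results

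Vectors carry the Euclidean norm, and matrices carry the Frobenius norm and inner product. The $j$-th row of a matrix $G$ is denoted by $G^j$.

**Assumption 1.1:** Each component of $F=(f^1,\dots,f^m):\mathbb R^n\to\mathbb R^m$ is Lipschitz with constant 1. An *evaluation* at $x$ returns $F(x)$, together with $DF(x)$ if this Jacobian exists. ¤

Locally Lipschitz data can be brought to this form on any given ball by a cutoff and a change of scale.

**Definition 1.1** [C1, G1]: The generalized Jacobian $\partial F(x)$ is the convex hull of all limits of $DF(x_i)$ with $x_i\to x$. For $\delta>0$ we set

$$\partial_\delta F(x)\triangleq \operatorname{co}\bigcup_{\|y-x\|\le\delta}\partial F(y).$$

**Fact 1.1** [C1, Sections 2.5, 2.6]: The map $\partial F$ is upper semicontinuous, with compact convex values. Hence $\partial_\delta F(x)$ is compact and $\bigcap_{\delta>0}\partial_\delta F(x)=\partial F(x)$. For $\lambda\in\mathbb R^m$ we have $\partial F(x)^T\lambda=\partial(\lambda^TF)(x)$. Any set of measure zero may be ignored in forming the generalized gradient on the right. ¤

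**Definition 1.2:** A differentiable map $U:\mathbb R^n\to\mathbb R^m$ is a *$(\delta,\varepsilon,\beta)$-model* of $F$ if, for all $x$ and $y$,

$$\|U(x)-F(x)\|\le\varepsilon\delta,\tag{1.1a}$$

$$\operatorname{dist}(DU(x),\partial_\delta F(x))\le\varepsilon,\tag{1.1b}$$

$$\|DU(x)-DU(y)\|\le\beta\|x-y\|.\tag{1.1c}$$

By Fact 1.1, a model satisfies

$$\operatorname{dist}\big(DU(x)^T\lambda,\ \partial_\delta(\lambda^TF)(x)\big)\le\varepsilon\|\lambda\|\qquad\text{for all }\lambda\in\mathbb R^m.\tag{1.2}$$

This is the property which fails in the example of the Introduction.

**Definition 1.3:** A function $u:\mathbb R^n\to\mathbb R$ is *$\Lambda$-semiconvex* if $u+\frac\Lambda2\|\cdot\|^2$ is convex. It is *$\Lambda$-semiconcave* if $-u$ is $\Lambda$-semiconvex, and *$\Lambda$-smooth* if it is both. ¤

We recall that $u$ is $\Lambda$-smooth if and only if it is differentiable and $\nabla u$ is $\Lambda$-Lipschitz. A nonnegative $\Lambda$-smooth function satisfies $\|\nabla u\|^2\le2\Lambda u$.

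**Fact 1.2** (see [K2, A1]): If a $\Lambda$-semiconvex function $\psi$ lies below some $\Lambda$-semiconcave function, then its least $\Lambda$-semiconcave majorant is $\Lambda$-smooth.

**Proof:** Let $\varphi=\frac\Lambda2\|\cdot\|^2-\psi$. The majorant is $\frac\Lambda2\|\cdot\|^2-\operatorname{conv}\varphi$. The inequality

$$\varphi(x+z)+\varphi(x-z)-2\varphi(x)\le2\Lambda\|z\|^2$$

passes to $\operatorname{conv}\varphi$ when all the points of a convex combination are shifted by $\pm z$. Hence the majorant is $\Lambda$-semiconvex. ¤

## 2. Two Sequential Rules

The rules in this section receive data one item at a time, and may never revise an answer. Neither rule evaluates $F$.

The first rule turns inexact first order data, of the type considered in [D2], into exact data of a smooth function.

**Rule 2.1.**

*Parameters:* $\gamma,\mu>0$ and $\Lambda=16\mu$.

*Data at time $t=1,2,\dots$:* $(x_t,w_t,p_t)\in\mathbb R^n\times\mathbb R\times\mathbb R^n$.

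*Step 1:* Set $Q_t(y)=w_t+\langle p_t,y-x_t\rangle+\gamma+\frac\mu2\|y-x_t\|^2$. Let $\Gamma_t$ be the greatest $\Lambda$-semiconvex minorant of $\min_{s\le t}Q_s$.

*Step 2:* Let $u_t$ be the least $\Lambda$-semiconcave majorant of $\max\{\Gamma_t,q_1,\dots,q_{t-1}\}$.

*Step 3:* Return $a_t=u_t(x_t)$ and $g_t=\nabla u_t(x_t)$. Store $q_t(y)=a_t+\langle g_t,y-x_t\rangle-\frac\Lambda2\|y-x_t\|^2$. ¤

Up to a quadratic term and a sign, Steps 1 and 2 form convex envelopes. They amount to convex programs whose size grows with $t$.

**Proposition 2.1:** Rule 2.1 is well defined. Suppose that some function $w:\mathbb R^n\to\mathbb R$ satisfies

$$|w(y)-w_t-\langle p_t,y-x_t\rangle|\le\gamma+\tfrac\mu2\|y-x_t\|^2\qquad\text{for all }y,t.\tag{2.1}$$

Then there is a $16\mu$-smooth function $u$ with $u(x_t)=a_t$ and $\nabla u(x_t)=g_t$ for all $t$. Moreover,

$$|a_t-w_t|\le5\gamma,\qquad\|g_t-p_t\|\le15\sqrt{\mu\gamma}.\tag{2.2}$$

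**Proof:** The function $\min_{s\le t}Q_s$ is bounded below, so $\Gamma_t$ exists, and $\Gamma_{t+1}\le\Gamma_t\le Q_1$. By Fact 1.2, $u_1$ exists and is $\Lambda$-smooth. If $u_t$ is $\Lambda$-smooth, then $q_t\le u_t$, so that $u_t$ majorizes $\Gamma_{t+1},q_1,\dots,q_t$. Hence $u_{t+1}$ exists, is $\Lambda$-smooth, and satisfies $u_{t+1}\le u_t$.

The limit $u=\lim u_t$ is $\Lambda$-smooth and satisfies $q_t\le u\le u_t$ for every $t$. It therefore has value $a_t$ and gradient $g_t$ at $x_t$.

To prove (2.2), let $P_t=Q_t-2\gamma-\mu\|\cdot-x_t\|^2$. By (2.1), $\sup_sP_s\le w\le Q_t$. Applying Fact 1.2 to $\sup_s P_s$, with constant $\mu$, we obtain a $\mu$-smooth function $\bar w$ such that $P_t\le\bar w\le Q_t$ for all $t$. In particular, $\bar w\le\Gamma_t\le u_t$. We claim that

$$q_t\le\bar w+4\gamma\qquad\text{for all }t.\tag{2.3}$$

Suppose that this holds for all indices less than $t$. Let $R=\sqrt{\gamma/\mu}$ and

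$$\psi(y)=\bar w(y)+4\gamma+2\mu(\|y-x_t\|-R)_+^2 .$$

The function $\psi$ is $5\mu$-smooth and majorizes $q_1,\dots,q_{t-1}$. Also,

$$\Gamma_t\le Q_t\le\bar w+2\gamma+\mu\|\cdot-x_t\|^2\le\psi .$$

Hence $q_t\le u_t\le\psi$. Thus $e\triangleq q_t-\bar w$ is at most $4\gamma$ on the ball $B(x_t,R)$, while $e(x_t)\ge0$.

Now $e$ is strongly concave with modulus $15\mu$. If its maximizer were outside this ball, then $e$ would increase by at least $\frac{15}2\mu R^2>4\gamma$ along the radius pointing to the maximizer. This is impossible, and (2.3) follows.

Since $0\le e(x_t)\le4\gamma$ and $|\bar w(x_t)-w_t|\le\gamma$, the first bound in (2.2) holds. The nonnegative functions $4\gamma-e$ and $Q_t-\bar w$ are $17\mu$-smooth and $2\mu$-smooth, and their values at $x_t$ are at most $4\gamma$ and $2\gamma$. Hence

$$\|g_t-\nabla\bar w(x_t)\|^2\le136\mu\gamma,\qquad\|p_t-\nabla\bar w(x_t)\|^2\le8\mu\gamma,$$

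which gives the second bound. ¤

The second rule replaces arbitrary bounded vectors by local averages which depend continuously on the point. For real $\tau\ge1$, let $\Theta(\tau)$ be the set of probability vectors $\theta=(\theta_1,\theta_2,\dots)$ such that $\theta_i\le(\tau-i+1)_+$ for all $i$. These sets are convex and increase with $\tau$. For an integer $t$, the set $\Theta(t)$ consists of all probability vectors on $\{1,\dots,t\}$.

**Rule 2.2.**

*Parameter:* $R>0$.

*Data at time $t=1,2,\dots$:* a point $x_t\in\mathbb R^n$ and an element $b_t$ of a Euclidean space, with $\|b_t\|\le1$.

*Step 1:* For $\tau\in[1,t]$, set

$$\Phi_t(\tau)=\min_{\theta\in\Theta(\tau)}\Big\{\Big\|\sum_i\theta_ib_i\Big\|^2+\frac1R\sum_i\theta_i\|x_i-x_t\|\Big\}.\tag{2.4}$$

*Step 2:* Let $\tau_t$ be the least $\tau$ such that $\Phi_t(\tau)\le1$. Return $\bar b_t=\sum_i\theta_ib_i$, where $\theta$ solves (2.4) for $\tau=\tau_t$. ¤

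**Proposition 2.2:** Rule 2.2 is well defined. The weights used at time $t$ satisfy $\sum_i\theta_i\|x_i-x_t\|\le R$, and

$$\|\bar b_s-\bar b_t\|^2\le\|x_s-x_t\|/R\qquad\text{for all }s,t.\tag{2.5}$$

**Proof:** When $\tau$ is decreased slightly, feasibility is restored by moving an equally small mass to $\theta_1$. Hence $\Phi_t$ is continuous. Since $\Phi_t(t)\le\|b_t\|^2\le1$, the number $\tau_t$ exists, and $\Phi_t(\tau_t)=1$ unless $\tau_t=1$. The bound on the weights follows from $\Phi_t(\tau_t)\le1$.

We can name $s$ and $t$ so that $\tau_s\le\tau_t$ and $\Phi_s(\tau_s)\le\Phi_t(\tau_t)$. Indeed, if $\tau_s<\tau_t$, then $\Phi_t(\tau_t)=1$. The weights used at time $s$ are then feasible for the problem solved at time $t$, and their value in that problem exceeds the minimum by at most $\|x_s-x_t\|/R$. On the other hand, the objective is $\|\sum\theta_ib_i\|^2$ plus a linear function, and the feasible set is convex. Hence the excess is at least $\|\bar b_s-\bar b_t\|^2$. ¤

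## 3. The Extension Scheme: Construction

Smoothing the components of $F$ separately leaves a bounded error in (1.1b). We cannot make this error small in one step. However, by averaging over a cube spanned by the rows of a slowly varying matrix $G$, we can make the error almost orthogonal to $G$. We do this at $N$ successively finer scales, each time taking for $G$ the error accumulated so far. The mean of the $N$ resulting maps then has an error of order $\sqrt{m/N}$.

The points at which values and Jacobians are requested will be called *queries*.

**Algorithm 3.1.**

*Parameters:* $\delta>0$ and $\varepsilon\in(0,1]$. Set

$$N=\lceil1200\,m/\varepsilon^2\rceil,\quad\kappa=1/N,\quad R_k=\kappa^{8k}\delta,\quad r_k=\kappa^5R_{k-1},\quad\rho_k=\kappa^6R_{k-1},$$

and let $Z=\{0,\kappa^2,2\kappa^2,\dots,1-\kappa^2\}^m$.

*Memory:* Each level $k=1,\dots,N$ keeps the following from one query to the next:

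- $m$ *inner* copies of Rule 2.1, with $(\gamma,\mu)=(\rho_k/2,\ 1/\rho_k)$;
- $m$ *outer* copies of Rule 2.1, with $(\gamma,\mu)=(11\kappa^2\rho_k,\ 38/\rho_k)$;
- one copy of Rule 2.2, with $R=R_k$.

*Data:* a query $x\in\mathbb R^n$.

*Step 0:* Set $G_0=0\in\mathbb R^{m\times n}$ and $k=1$.

*Step 1:* For each $\zeta\in Z$ and each $j$, give $(z,f^j(z),0)$ to the $j$-th inner copy, where $z=x+r_kG_{k-1}^T\zeta$. Let $W_k^j$ and $J_k^j$ be the means over $Z$ of the values and gradients returned.

*Step 2:* Draw $\zeta$ uniformly from $[0,1]^m$ and, independently, $\eta$ uniformly from the unit ball of $\mathbb R^n$. Set $\xi=x+r_kG_{k-1}^T\zeta+\rho_k\eta$. Repeat until $DF(\xi)$ exists and

$$\langle G_{k-1},\,J_k-DF(\xi)\rangle\le25m\kappa.\tag{3.1}$$

*Step 3:* Give $(x,DF(\xi)/\sqrt m)$ to Rule 2.2, and let $B_k$ be $\sqrt m$ times its answer. Set $G_k=G_{k-1}+\kappa(J_k-B_k)$.

*Step 4:* For each $j$, give $(x,W_k^j,J_k^j)$ to the $j$-th outer copy, and denote its answer by $(a_k^j,A_k^j)$.

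*Step 5:* If $k<N$, set $k=k+1$ and go to Step 1. Else return the vector $\kappa\sum_ka_k$ and the matrix $\kappa\sum_kA_k$. ¤

We first analyze one level, for a dense sequence of queries.

**Lemma 3.1:** Fix $k$, and let the queries $x_1,x_2,\dots$ be dense in $\mathbb R^n$. Suppose that the matrices $G_{k-1}$ supplied to level $k$ are the values $G(x_t)$ of a map $G$ on $\mathbb R^n$ such that

$$\|G(x)\|\le1,\qquad\|G(x)-G(y)\|^2\le\|x-y\|/R_{k-1}.\tag{3.2}$$

Then each draw in Step 2 is accepted with probability at least $\kappa/3$. Furthermore, whichever acceptable draws are used, the following hold.

a) The answers $(a_k,A_k)$ are the values and Jacobians of a map $U_k$ with $(608/\rho_k)$-smooth components. At every query,

$$\|a_k-F(x)\|\le2mr_k,\qquad\|A_k-J_k\|\le307\sqrt m\,\kappa .$$

b) At every query,

$$\|J_k-B_k\|\le12\sqrt m,\qquad\langle G_{k-1},J_k-B_k\rangle\le69m\kappa,\qquad\operatorname{dist}(B_k,\partial_{\delta/2}F(x))\le\kappa .$$

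c) For any two queries $x$ and $y$, $\|G_k(x)-G_k(y)\|^2\le\|x-y\|/R_k$.

**Proof:** We write $r,\rho$ for $r_k,\rho_k$. Note that $\rho=\kappa r$, $R_k=\kappa^2\rho$ and $m\kappa\le1/1200$.

Since $d\le\rho/2+d^2/(2\rho)$ for all $d$, the data of the $j$-th inner copy satisfy (2.1) with $w=f^j$. Its answers therefore come from a $(16/\rho)$-smooth function $v^j$. Because $0\in Z$, the points given to this copy are dense. Hence (2.2) implies that

$$|v^j-f^j|\le3\rho,\qquad\|\nabla v^j\|\le11\qquad\text{on }\mathbb R^n.\tag{3.3}$$

Let $V=(v^1,\dots,v^m)$ and $z(x,\zeta)=x+rG(x)^T\zeta$. For any $x\in\mathbb R^n$, let $W(x)$ and $J(x)$ be the means over $Z$ of $V(z(x,\zeta))$ and $DV(z(x,\zeta))$. At the queries, these are $W_k$ and $J_k$.

*(i) Acceptance.* Fix a query $x$, and write $G=G(x)$. Rounding $\zeta\in[0,1)^m$ down to $Z$ moves $z(x,\zeta)$ by at most $r\kappa^2\sqrt m$. Hence, for $\zeta$ uniform on the cube,

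$$\|J(x)-\mathbb E\,DV(z(x,\zeta))\|\le16m\kappa .$$

The point $\xi$ has a density, so $F$ is differentiable at $\xi$ almost surely. By Fubini's theorem, the Lipschitz function $v^j(z(x,\zeta))-f^j(\xi)$ of the variable $\zeta_j$ has derivative

$$r\,\langle G^j,\ \nabla v^j(z(x,\zeta))-\nabla f^j(\xi)\rangle$$

almost everywhere, for almost all values of the other variables. By (3.3), this function is bounded in absolute value by $4\rho$. Integrating in $\zeta_j$, we see that the inner product has expectation at most $8\rho/r=8\kappa$. Summing over $j$, we obtain

$$\mathbb E\,\langle G,\,J(x)-DF(\xi)\rangle\le24m\kappa .$$

This random variable lies in an interval of length $2\sqrt m$. When (3.1) fails, it exceeds its mean by more than $m\kappa$. The acceptance probability $p$ therefore satisfies $(1-p)m\kappa\le2\sqrt m\,p$, so that $p\ge\kappa/3$.

*(ii) Proof of a).* Let $d=\|x-y\|$. By (3.2),

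$$z(y,\zeta)=z(x,\zeta)+(y-x)+e,\qquad\|e\|\le r\sqrt{md/R_{k-1}}\le\sqrt{\kappa^3\rho d}.\tag{3.4}$$

The last quantity equals $(\kappa^2\rho)^{3/4}(d^2/\rho)^{1/4}$, and so is at most $\kappa^2\rho+d^2/\rho$. From (3.3) and the smoothness of $v^j$ we get

$$|W^j(y)-W^j(x)-\langle J^j(x),y-x\rangle|\le11(\kappa^2\rho+d^2/\rho)+8d^2/\rho .$$

Thus the data of the $j$-th outer copy satisfy (2.1) with $w=W^j$. Proposition 2.1 gives $U_k$, together with

$$|a_k^j-W_k^j|\le55\kappa^2\rho,\qquad\|A_k^j-J_k^j\|\le15\sqrt{418}\,\kappa\le307\kappa .$$

Since $|W^j-f^j|\le3\rho+r\sqrt m$, part a) follows.

*(iii) Proof of b).* We have $\|J\|\le11\sqrt m$ and $\|B_k\|\le\sqrt m$, which gives the first bound. Next,

$$\|J(x)-J(y)\|\le32\sqrt{md/\rho}.\tag{3.5}$$

For $d\le\rho$ this follows from (3.4), and for $d\ge\rho$ from the bound on $\|J\|$.

At the query $x=x_t$ we have $B_k=\sum_i\theta_iDF(\xi_i)$, where $\xi_i$ is the point accepted at $x_i$. Let $d_i=\|x_i-x\|$. By Proposition 2.2, $\sum\theta_id_i\le\kappa^2\rho$. From (3.1) at $x_i$, (3.2) and (3.5),

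$$\langle G(x),J(x)-DF(\xi_i)\rangle\le25m\kappa+\|J(x)-J(x_i)\|+12\sqrt m\,\|G(x)-G(x_i)\|\le25m\kappa+44\sqrt{md_i/\rho}.$$

Averaging with the weights $\theta_i$ and using the concavity of the square root, we obtain the second bound.

Finally, $\|\xi_i-x_i\|\le r\sqrt m+\rho\le\delta/4$, and the indices with $d_i>\delta/4$ have total weight at most $4\kappa^8$. For these indices, replace $DF(\xi_i)$ by $DF(\xi_t)$. This changes $B_k$ by at most $8\sqrt m\,\kappa^8\le\kappa$, and produces an element of $\partial_{\delta/2}F(x)$.

*(iv) Proof of c).* By (3.2), (3.5) and (2.5),

$$\|G_k(x)-G_k(y)\|\le\sqrt{d/R_{k-1}}+\kappa\big(32\sqrt{md/\rho}+\sqrt{md/R_k}\big)\le(\kappa^4+33\sqrt m\,\kappa)\sqrt{d/R_k},$$

and the factor in parentheses is less than 1. ¤

We can now prove the main result.

**Theorem 3.1:** Suppose that Assumption 1.1 holds. Let $\delta>0$, $\varepsilon\in(0,1]$ and

$$N=\lceil1200\,m/\varepsilon^2\rceil,\qquad\beta=N^{8N}/\delta .$$

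Let Algorithm 3.1 receive any finite or infinite sequence of queries, each of which may depend on the earlier answers. Then:

a) Given the past, each query costs at most $N^{2m+1}+3N^2$ evaluations in expectation.

b) With probability one, there is a $(\delta,\varepsilon,\beta)$-model $U$ of $F$ such that the answer to every query $x_t$ is exactly $(U(x_t),DU(x_t))$.

In particular, $F$ has a $(\delta,\varepsilon,\beta)$-model.

**Proof:** Interrupt the algorithm at any moment, and append a dense sequence to the queries received so far. Level $k$ uses only the queries, the matrices $G_{k-1}$, and its own past. We may therefore complete the computation for the extended sequence one level at a time. We keep all draws already accepted, and choose any acceptable draw in the remaining executions of Step 2.

We show by induction that (3.2) holds at each level, so that acceptable draws exist by Lemma 3.1. This is clear for $k=1$. If it holds at levels $1,\dots,k$, then Lemma 3.1 b) gives, at every query,

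$$\|G_k\|^2=\|G_{k-1}\|^2+2\kappa\langle G_{k-1},J_k-B_k\rangle+\kappa^2\|J_k-B_k\|^2\le\|G_{k-1}\|^2+282m\kappa^2 .$$

Consequently,

$$\|G_k\|^2\le282m\kappa^2k\le282m/N\le\varepsilon^2/4.\tag{3.6}$$

By Lemma 3.1 c), $G_k$ extends continuously to $\mathbb R^n$, and the extension satisfies (3.2) at level $k+1$.

The completed computation agrees with the actual one up to the interruption. Hence every draw in the actual computation is accepted with conditional probability at least $1/(3N)$. Since $Z$ has $N^{2m}$ points, a) follows.

For the completed computation, let $U=\kappa\sum_kU_k$. Its Jacobian is Lipschitz with constant $608\sqrt m/\rho_N\le\beta$. At every query we have $\|U-F\|\le2m\kappa^5\delta\le\varepsilon\delta$, and

$$DU=\kappa\sum_kB_k+G_N+\kappa\sum_k(A_k-J_k).$$

The set $\partial_{\delta/2}F(x_t)$ is convex, so Lemma 3.1 and (3.6) give

$$\operatorname{dist}(DU(x_t),\partial_{\delta/2}F(x_t))\le\kappa+\varepsilon/2+307\sqrt m\,\kappa\le\varepsilon .$$

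The queries are dense, and $\partial_{\delta/2}F(x_t)\subset\partial_\delta F(x)$ when $\|x_t-x\|\le\delta/2$. Hence (1.1a) and (1.1b) hold for all $x$.

We have shown that every finite set of answers comes from a model. By the Arzelà–Ascoli theorem, the set of models is compact for locally uniform convergence of values and Jacobians. Hence one model accounts for all the answers. ¤

Since the constants do not involve $n$, they survive a passage to infinitely many variables. We record one consequence.

**Corollary 3.1:** Let $X$ be a Hilbert space, let $Y$ be a finite dimensional normed space, and let $F:X\to Y$ be $L$-Lipschitz. For every $\eta>0$ there is an $(L+\eta)$-Lipschitz map $U:X\to Y$, with Lipschitz Fréchet derivative, such that $\sup_X\|U-F\|_Y\le\eta$.

**Proof:** Choose coordinates in $Y$ in which the components of $F$ are 1-Lipschitz. For each finite dimensional subspace $S\subset X$, let $U_S$ be the model of $F|_S$ given by Theorem 3.1 with $\delta=1$. All generalized Jacobians of $F|_S$ have norm at most $L$ as operators into $Y$. Hence, for an $\varepsilon$ independent of $S$, the map $U_S$ is $(L+\eta)$-Lipschitz and within $\eta$ of $F$ on $S$.

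Take limits along an ultrafilter refining the order by inclusion, pointwise for the values and weakly for the gradients. These two bounds, (1.1c), and Taylor's inequality with constant $\beta$ all pass to the limit. ¤

**Remark 3.1:** No deterministic procedure can have the properties in Theorem 3.1. Combined with the gradient method, it would find a point with $\operatorname{dist}(0,\partial_\delta f(x))\le2\varepsilon$, for $f$ bounded below, in a number of evaluations independent of $n$. This is impossible for small $\delta$ and $\varepsilon$ [J1, Theorem 3.1]; see also [K4]. ¤

## 4. The Extension Scheme: A Lower Bound

The constant $\beta$ in Theorem 3.1 is very large. We now show that exponential growth is forced already by two functions and a single query.

**Theorem 4.1:** Let $m=2$, $\delta>0$, $\varepsilon\in(0,1/8]$ and $Q\ge1$. Set

$$\ell=\frac12\log\frac{n}{8\log(24Q)},\qquad\sigma=\frac1\ell+4\varepsilon,$$

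and assume that $\ell\ge2$. Suppose that a randomized procedure makes at most $Q$ evaluations and returns a matrix $J$. Suppose also that, for every $F$ satisfying Assumption 1.1, with probability greater than $2/3$ we have $J=DU(0)$ for some $(\delta,\varepsilon,\beta)$-model $U$ of $F$. Then

$$\beta\ge\frac{\sigma}{2\delta}\,e^{1/\sigma-1}.\tag{4.1}$$

This remains true if (1.1b) is weakened to (1.2).

**Proof:** *(i) The functions.* Let $P$ be an $n\times2$ matrix with orthonormal columns. For $x\in\mathbb R^n$, write $z=P^Tx$ and $y=x-Pz$. Let $z^\perp$ denote $z$ rotated through a right angle, and let $\gamma=e^{-\ell}$. Define $F(x)=\frac12\omega z^\perp$, where

$$\omega=\begin{cases}0&\text{if }\|z\|\le\gamma\|y\|,\\ 1+\ell^{-1}\log(\|z\|/\|y\|)&\text{if }\gamma\|y\|<\|z\|<\|y\|,\\ 1&\text{otherwise.}\end{cases}$$

In the middle region, $\|z\|\,\|\nabla\omega\|\le\sqrt2/\ell$. Hence $F$ is Lipschitz with constant $(1+\sqrt2/\ell)/2\le1$. For a unit vector $\lambda\in\mathbb R^2$, the quantity $\lambda^TDF(x)P\lambda$ vanishes almost everywhere outside the middle region. Inside it,

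$$|2\lambda^TDF(x)P\lambda|=\frac{|\langle z,\lambda\rangle\langle z^\perp,\lambda\rangle|}{\ell\,\|z\|^2}\le\frac1{2\ell}.\tag{4.2}$$

*(ii) The rotation of a model changes slowly.* Let $U$ be a model of $F$. Set $\tilde U(z)=2U(Pz)$ and $A=D\tilde U$. By (1.2) and (4.2), $|\lambda^TA\lambda|\le\sigma/2$ for all unit $\lambda$. Hence $A+A^T$ has operator norm at most $\sigma$ everywhere.

Let "av" denote the mean over the unit vectors $e$ of the plane, and define

$$c(r)=r^{-1}\operatorname{av}\,\langle\tilde U(re),e^\perp\rangle .$$

Then $(rc)'=\operatorname{av}\langle A(re)e,e^\perp\rangle$. The angular derivative of $\langle\tilde U(re),e\rangle$ has mean zero, which gives $\operatorname{av}\langle A(re)e^\perp,e\rangle=-c(r)$. Adding these identities, we find that

$$|rc'(r)|=\big|\operatorname{av}\langle(A+A^T)e,e^\perp\rangle\big|\le\sigma.\tag{4.3}$$

Since $2F(Pz)=z^\perp$, condition (1.1a) gives $c(\delta)\ge1-2\varepsilon\ge1-\sigma/2$. Condition (1.1c) gives $c(r)\le c_0+\beta r$, where

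$$c_0=(DU(0)P)_{21}-(DU(0)P)_{12}.$$

Suppose that $c_0\le0$. Then $\beta\delta\ge1-\sigma/2\ge\sigma/2$, so that $r_0\triangleq\sigma/(2\beta)\le\delta$. Integrating (4.3) from $r_0$ to $\delta$ gives

$$1-\sigma/2\le\sigma/2+\sigma\log(\delta/r_0),$$

which is (4.1).

*(iii) The case $c_0\le0$ occurs.* Choose $P$ uniformly at random. Run the procedure with fictitious evaluations, all of which return the value 0. The Jacobian is reported as 0 at every $x\ne0$, and as nonexistent at $x=0$. The points evaluated and the output $J$ are then independent of $P$.

These evaluations are correct unless some point $x\ne0$ among them satisfies $\|z\|\ge\gamma\|y\|$. In that case one coordinate of $z$ is at least $\gamma\|x\|/2$ in absolute value. By the bound $e^{-nt^2/2}$ for a spherical cap at height $t$ [B1, Lemma 2.2], this happens with probability at most $4Qe^{-n\gamma^2/8}=1/6$.

Since $P$ and $-P$ have the same distribution, $(JP)_{21}-(JP)_{12}\le0$ with probability at least $1/2$. Hence there is a $P$ for which the true run returns such a $J$ with probability at least $1/3$. For this $P$, some successful run has $c_0\le0$. ¤

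**Corollary 4.1:** Let $m=2$ and $\varepsilon\le1/8$. Suppose that a procedure has property b) of Theorem 3.1, and that both its $\beta$ and its expected cost per query are bounded independently of $n$ and $F$. Then the bound on $\beta$ is at least $(2\varepsilon/\delta)\,e^{1/(4\varepsilon)-1}$.

**Proof:** Stop the procedure after four times the bound on its expected cost. It then succeeds with probability at least $3/4$. Let $n\to\infty$ in (4.1). ¤

For $\varepsilon=\ell^{-2}$ and $\ell\ge3$, the bound (4.1) gives $\beta\ge e^{\ell-5}/(2\ell\delta)$. When $Q$ is polynomial in $n$, this is $\sqrt n/\delta$ up to logarithmic factors. At this accuracy, therefore, memory offers essentially no improvement over convolution.

For $m=2$, the least dimension-free value of $\log(\beta\delta)$ lies between constant multiples of $\varepsilon^{-1}$ and $\varepsilon^{-2}\log(1/\varepsilon)$ as $\varepsilon\to0$. We have not closed this gap. Nor do we know whether exponential growth is necessary for models which need not be computed efficiently.

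## 5. Constrained Optimization

Consider the problem

$$\min\{f^1(x)\mid f^j(x)\le0,\ j\in I;\ \ f^j(x)=0,\ j\in E\},\tag{5.1}$$

where $I$ and $E$ partition $\{2,\dots,m\}$. By Clarke's multiplier rule [C1, Theorem 6.1.1], at a solution $\hat x$ there is a $\hat\lambda\ne0$ such that

$$0\in\partial(\hat\lambda^TF)(\hat x),\qquad\hat\lambda_1\ge0,\qquad\hat\lambda_j\ge0,\quad\hat\lambda_jf^j(\hat x)=0\quad(j\in I).\tag{5.2}$$

This condition implies the rule used in [P1], in which each function is differentiated separately. The example in the Introduction shows that it is strictly stronger.

**Theorem 5.1:** Suppose that Assumption 1.1 holds.

a) Let $\mathcal A$ be a deterministic algorithm which uses its data only through values and Jacobians, and let its requests be answered by Algorithm 3.1. Then, almost surely, its run is identical with its run on some $(\delta,\varepsilon,N^{8N}/\delta)$-model of $F$. If $\mathcal A$ stops within $T$ requests on every such model, then the expected number of evaluations of $F$ is at most $T(N^{2m+1}+3N^2)$.

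b) Let $U_i$ be $(\delta_i,\varepsilon_i,\beta_i)$-models of $F$, with $\delta_i,\varepsilon_i\to0$. Suppose that $(z_i,\lambda^{(i)})\to(\hat x,\hat\lambda)$ and $DU_i(z_i)^T\lambda^{(i)}\to0$. Then $U_i(z_i)\to F(\hat x)$ and $0\in\partial(\hat\lambda^TF)(\hat x)$.

**Proof:** a) The run of $\mathcal A$ is determined by the answers it receives, so Theorem 3.1 applies.

b) The first assertion follows from (1.1a). By (1.1b), there are $B_i\in\partial_{\delta_i}F(z_i)$ with $B_i^T\lambda^{(i)}\to0$. Any accumulation point $B$ of $\{B_i\}$ belongs to $\partial_\delta F(\hat x)$ for every $\delta>0$, and hence to $\partial F(\hat x)$. Since $B^T\hat\lambda=0$, Fact 1.1 completes the proof. ¤

Thus limits of approximate F. John points of the models, with normalized multipliers, are feasible for (5.1) and satisfy (5.2). Uniform constraint qualifications pass from $F$ to its models by (1.2). The restriction to deterministic algorithms is needed in our argument because the model depends on the queries.

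To conclude, we return to the exact penalty method. Let

$$S=\Big\{\nu\in\mathbb R^m\ \Big|\ \nu_1=0;\ \ \nu_j\ge0,\ j\in I;\ \ \sum_j|\nu_j|\le1\Big\},\qquad\phi(x)=\max_{\nu\in S}\nu^TF(x).$$

Thus $\phi(x)$ is the largest constraint violation at $x$. For $c>0$, let $S_c=(1,0,\dots,0)^T+cS$, so that

$$f_c(x)\triangleq f^1(x)+c\,\phi(x)=\max_{\lambda\in S_c}\lambda^TF(x).$$

**Assumption 5.1:** There is an $\alpha>0$ such that $\operatorname{dist}(0,\partial(\nu^TF)(x))\ge\alpha$ whenever $\nu\in S$ and $\nu^TF(x)=\phi(x)>0$. ¤

Steps 2 and 3 below are the classical linearization method [P2].

**Algorithm 5.1.**

*Parameters:* $c>0$, and sequences $\delta_i,\varepsilon_i\in(0,1]$ tending to zero.

*Data:* $z_0\in\mathbb R^n$.

*Step 0:* Set $i=1$.

*Step 1:* Start a new copy of Algorithm 3.1 with parameters $\delta_i,\varepsilon_i$, and let $\beta_i$ be its smoothness constant. Set $M=(1+c)\beta_i$ and $x=z_{i-1}$.

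*Step 2:* Query $x$, obtaining $(a,A)$. Compute a maximizer $\lambda$ of $\lambda^Ta-\|A^T\lambda\|^2/(2M)$ over $S_c$, and set

$$\theta=\max_{\lambda'\in S_c}(\lambda'-\lambda)^Ta+\|A^T\lambda\|^2/(2M).$$

*Step 3:* If $\theta>\varepsilon_i^2/(2M)$, set $x=x-A^T\lambda/M$ and go to Step 2.

*Step 4:* Set $z_i=x$ and $\lambda^{(i)}=\lambda$. Set $i=i+1$ and go to Step 1. ¤

**Theorem 5.2:** Suppose that Assumptions 1.1 and 5.1 hold, that $c>1/\alpha$, and that $f_c$ is bounded below. Then, almost surely, stage $i$ of Algorithm 5.1 ends after at most

$$1+2M\varepsilon_i^{-2}\big(f_c(z_{i-1})-\inf f_c+2(1+c)\big)$$

queries. Every accumulation point of $\{z_i\}$ is feasible for (5.1) and satisfies (5.2) with $\hat\lambda_1=1$.

**Proof:** Let $U_i$ be the model which accounts for the answers in stage $i$, and let $\tilde f_c=\max_{\lambda\in S_c}\lambda^TU_i$. Each function in this maximum is $M$-smooth, and $|\tilde f_c-f_c|\le(1+c)\varepsilon_i\delta_i$.

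Let $d=-A^T\lambda/M$. The optimality condition in Step 2 says that $\lambda$ maximizes $\lambda'^T(a+Ad)$ over $\lambda'\in S_c$. Hence

$$\tilde f_c(x+d)\le\lambda^T(a+Ad)+\tfrac M2\|d\|^2=\tilde f_c(x)-\theta .$$

This gives the bound on the number of queries.

Both terms of $\theta$ are nonnegative, and $M\ge1$. At the end of stage $i$ we therefore have

$$\|DU_i(z_i)^T\lambda^{(i)}\|\le\varepsilon_i,\qquad0\le\tilde f_c(z_i)-(\lambda^{(i)})^TU_i(z_i)\le\varepsilon_i .$$

Let $\hat x$ be an accumulation point of $\{z_i\}$. Pass to a subsequence along which $(z_i,\lambda^{(i)})\to(\hat x,\hat\lambda)$, and write $\hat\lambda=(1,0,\dots,0)^T+c\nu$ with $\nu\in S$. By Theorem 5.1 b),

$$0\in\partial(f^1+c\,\nu^TF)(\hat x),\qquad\nu^TF(\hat x)=\phi(\hat x).$$

Since $f^1$ is 1-Lipschitz, the sum rule gives $\operatorname{dist}(0,\partial(\nu^TF)(\hat x))\le1/c<\alpha$. By Assumption 5.1, $\phi(\hat x)=0$. The terms of the sum $\nu^TF(\hat x)=0$ are then nonpositive, so each of them vanishes. This proves (5.2). ¤

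Thus a fixed finite penalty suffices for nondifferentiable equality constraints, and the false stationary points of $f_c$ exhibited in [P1] cannot be accumulation points. Related convergence results are known when a suitable smoothing family is supplied with the problem [X1]. Here the smoothing is built from evaluations alone, and their expected number in each stage is bounded independently of $n$.
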